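\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \emph{#2}\par}

\newcommand{\dR}{{\bf R}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calW}{{\mathcal W}}

\begin{document}

\title{The Logit Equilibrium Graph of a Game Form\\ and Jointly Controlled Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove that if no two players in a finite game form can perform a jointly controlled lottery
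in completely mixed strategies, then the graph of the logit equilibrium correspondence over the space of
utilities for outcomes is a smooth manifold, diffeomorphic to that space.
Conversely, if two players can perform such a lottery, then one can fix the strategies of the remaining players
and add redundant pure strategies so that the graph is not even a topological manifold
of the same dimension as the space of utilities.
\end{abstract}

\section{Introduction}

Kohlberg and Mertens (1986, Theorem~1) identified the graph of the Nash equilibrium correspondence,
up to homeomorphism, with the Euclidean space of payoff functions.
Solan and Solan (2019) obtained a smooth counterpart:
for the logit equilibrium of McKelvey and Palfrey (1995), the graph is a smooth manifold that is diffeomorphic to this space.
In both results all entries of the payoff table vary independently.
In a voting rule, a mechanism, or a game tree, many strategy profiles lead to the same outcome,
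and only the utilities of the outcomes vary.
The theorem on Nash equilibrium then fails already for majority voting among three voters.
In this paper we ask for which game forms the theorem on logit equilibrium survives.

We show that there is a single obstruction, the jointly controlled lottery of Aumann, Maschler, and Stearns
(see Aumann and Maschler, 1995).
If no two players can perform such a lottery when all players use completely mixed strategies,
then the graph is diffeomorphic to the space of utilities.
This applies, for example, to all finite game trees and to plurality voting without abstention.
For two players the condition is also necessary, provided the conclusion is required to persist when
mixed strategies are added as new pure strategies, which is the invariance requirement of Kohlberg and Mertens (1986).
For more players it is necessary if the conclusion should also persist when the strategies of some players are fixed.

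The closest earlier results are the structure theorems of Govindan and Wilson (2002) for game trees with perturbed strategy sets,
of Predtetchinski (2009) for games with concave payoffs, and of Pahl (2023) for polytope-form games.
Like those of Kohlberg and Mertens (1986) and Solan and Solan (2019),
their proofs use the freedom to add to a player's payoff an arbitrary linear function of her own strategy or realization plan.
A general game form does not offer this freedom, and even the number of directions in which a player can move
the outcome may depend on the strategy profile.
Work on general game forms has concentrated on generic finiteness of the set of equilibrium outcome distributions,
which may fail (Govindan and McLennan, 2001; Kukushkin, Litan, and Marhuenda, 2008).
Instead of writing down a diffeomorphism, we prove that the projection of the graph to the set of
completely mixed \emph{strategy profiles} is a homotopy equivalence, and then apply a theorem of Stallings (1962).

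\section{The Model and Main Results}

A \emph{game form} is a vector $\Gamma = (I,A,\Omega,\theta)$, in which $I$ is a finite set of players,
$A = \times_{i \in I} A_i$ is a finite set of pure strategy profiles, $\Omega$ is a finite set of \emph{outcomes},
and $\theta : A \to \Delta(\Omega)$ is the \emph{outcome function}.
We extend $\theta$ to a multilinear function from $\times_{i \in I}\dR^{A_i}$ to $\dR^\Omega$.
We write $X := \times_{i \in I}\Delta(A_i)$, and denote by $X^\circ \subseteq X$ the set of completely mixed profiles.
The \emph{space of utilities} is $U := \dR^{\Omega \times I}$, and its dimension is denoted by $N$.
Given $u = (u_i)_{i \in I} \in U$, the payoff of player~$i$ at $x \in X$ is the scalar product $u_i \cdot \theta(x)$.

\begin{definition}
Let $n > 0$. The \emph{logit equilibrium graph} $M_n(\Gamma)$ consists of the pairs $(u,x) \in U \times X$ that satisfy
\[ x_i(a_i) = \frac{\exp\bigl(n\, u_i \cdot \theta(a_i,x_{-i})\bigr)}{\sum_{a'_i \in A_i}\exp\bigl(n\, u_i \cdot \theta(a'_i,x_{-i})\bigr)},
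\ \ \ \forall i \in I,\ a_i \in A_i. \]
\end{definition}

When $\Omega = A$ and $\theta$ is the identity, this is the manifold of Solan and Solan (2019).
In general it need be neither a manifold nor connected.

\begin{example}
\label{example:matching}
\normalfont
Let $I = \{1,2\}$ and $A_1 = A_2 = \Omega = \{-1,1\}$, and let the outcome be $a_1a_2$.
Denote by $\mu_i$ the mean action of player~$i$, and set $v_i := \frac{n}{2}(u_i(1) - u_i(-1))$.
The graph is given by $\mu_1 = \tanh(v_1\mu_2)$ and $\mu_2 = \tanh(v_2\mu_1)$.
The subset on which $\mu_1 = \mu_2 = 0$ is a copy of $U$.
It is not open in the graph, because the solutions $\mu_1 = \mu_2 = t$, $v_1 = v_2 = \tanh^{-1}(t)/t$ approach it as $t \to 0$.
By invariance of domain, the graph is not a topological manifold of dimension $N$.

Now duplicate the action $1$ of each player.
The equations become $\mu_i = \tanh(\frac12\ln 2 + v_i\mu_{3-i})$, so that $\mu_{3-i} = 0$ implies $\mu_i = \frac13$.
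The solutions with $\mu_1,\mu_2 < 0$ therefore form a nonempty proper subset of the graph that is open and closed.
\end{example}

In this example the two players can toss a coin that neither of them can bias alone.
The next definition asks for the same pattern inside the mixed extension of a game form.

\begin{definition}
\label{def:jcl}
The game form $\Gamma$ \emph{admits a jointly controlled lottery} if there are two players $i \neq j$,
completely mixed strategies $x_i^+,x_i^-$ and $x_j^+,x_j^-$ for these players,
and completely mixed strategies $x_{-ij}$ for the others, such that
\[ \theta(x_i^+,x_j^+,x_{-ij}) = \theta(x_i^-,x_j^-,x_{-ij}) \neq \theta(x_i^+,x_j^-,x_{-ij}) = \theta(x_i^-,x_j^+,x_{-ij}). \]
\end{definition}

The first main result says that without this pattern the structure theorem holds.

\begin{theorem}
\label{theorem:1}
If $\Gamma$ admits no jointly controlled lottery, then for every $n > 0$ the set $M_n(\Gamma)$
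is a smooth submanifold of $U \times X^\circ$ that is diffeomorphic to $U$.
Its projection to $U$ is proper and has degree $\pm 1$.
\end{theorem}

An \emph{extension} of $\Gamma$ is a game form obtained by replacing each $A_i$ with a finite list $S_i$ of points of $\Delta(A_i)$
that contains all the vertices, repetitions being allowed.
The outcome of $s \in \times_{i \in I}S_i$ is $\theta(s)$.
Thus an extension only adds redundant pure strategies, and it has the same space of utilities as $\Gamma$.
The second main result is a converse to Theorem~\ref{theorem:1}.

\begin{theorem}
\label{theorem:2}
Every two-player game form that admits a jointly controlled lottery has an extension $\Gamma'$ such that,
for every $n > 0$, the set $M_n(\Gamma')$ is not a topological manifold of dimension $N$.
\end{theorem}

A \emph{restriction} of $\Gamma$ is obtained by fixing completely mixed strategies for a proper, possibly empty, subset of the players
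and removing these players.
The two theorems combine to the following characterization.

\begin{corollary}
\label{corollary:1}
For every game form $\Gamma$ and every $n > 0$ the following statements are equivalent.
\begin{enumerate}[(a)]
\item $\Gamma$ admits no jointly controlled lottery.
\item For every extension $\Gamma'$ of a restriction of $\Gamma$, the set $M_n(\Gamma')$ is a topological manifold
of the same dimension as the space of utilities of $\Gamma'$.
\item For every extension $\Gamma'$ of a restriction of $\Gamma$, the set $M_n(\Gamma')$ is a smooth manifold
that is diffeomorphic to the space of utilities of $\Gamma'$.
\end{enumerate}
When $\Gamma$ has two players, it suffices to consider in (b) and (c) extensions of $\Gamma$ itself.
\end{corollary}

Theorem~\ref{theorem:2} concerns an extension, and makes no claim about the graph of the original game form.
Example~\ref{example:three} below shows that with three players restrictions cannot be omitted from (b).
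We next list some game forms to which Theorem~\ref{theorem:1} applies.

\begin{proposition}
\label{proposition:1}
The following game forms admit no jointly controlled lottery.
\begin{enumerate}[(i)]
\item The strategic form of a finite game tree, with the terminal nodes as outcomes.
\item The strategic form of a finite tree with perfect information and no chance moves, in which each player owns one node
and the terminal nodes are labeled by arbitrary elements of $\Delta(\Omega)$.
\item Plurality voting, in which every voter names one candidate, the outcome is the winner, and ties are broken uniformly.
\end{enumerate}
\end{proposition}

Theorem~\ref{theorem:1} is false for Nash equilibrium.
In plurality voting with three voters and two candidates, a unanimous vote is a Nash equilibrium for every $u$.
The Nash graph thus contains a copy of $U$, which is not open in it because at $u = 0$ every profile is an equilibrium.

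\section{Proofs}

Since $(u,x) \in M_n(\Gamma)$ if and only if $(nu,x) \in M_1(\Gamma)$, we take $n = 1$ and write $M := M_1(\Gamma)$.
Let $T_i \subset \dR^{A_i}$ be the space of vectors whose coordinates sum to zero,
and let $T := \times_{i \in I}T_i$, with the standard inner product.
For $x \in X^\circ$ define a linear map $P(x) : U \to T$ by
\[ \langle P(x)u,\eta\rangle = \sum_{i \in I} u_i \cdot \theta(\eta_i,x_{-i}), \ \ \ \forall \eta \in T. \]
The orthogonal complement of the image of $P(x)$ is $K(x) = \times_{i \in I}K_i(x)$, where
\[ K_i(x) := \{\xi_i \in T_i \colon \theta(\xi_i,x_{-i}) = 0\} \]
is the space of deviations of player~$i$ that do not affect the distribution of the outcome.

Let $h(x) := \sum_{i \in I}\sum_{a_i \in A_i}x_i(a_i)\ln x_i(a_i)$, and let $\nabla h(x) \in T$ be its gradient along $X^\circ$.
The Hessian $\nabla^2h(x)$ is positive definite on $T$.
Taking logarithms in the definition of logit equilibrium shows that $M$ is the zero set in $U \times X^\circ$ of
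\begin{equation}
\label{equ:F}
F(u,x) := \nabla h(x) - P(x)u.
\end{equation}

In Definition~\ref{def:jcl} write $x_i^\pm = x_i \pm \xi_i$ and $x_j^\pm = x_j \pm \xi_j$.
The two equalities say that $\xi_i \in K_i(x)$ and $\xi_j \in K_j(x)$,
and the inequality then says that $\theta(\xi_i,\xi_j,x_{-ij}) \neq 0$.
Since $\xi_i$ and $\xi_j$ can be scaled down, $\Gamma$ admits no jointly controlled lottery if and only if
\begin{equation}
\label{equ:free}
\theta(\xi_i,\xi_j,x_{-ij}) = 0, \ \ \ \forall x \in X^\circ,\ \xi \in K(x),\ i \neq j.
\end{equation}

To prove Theorem~\ref{theorem:1} we study the projection $f : M \to X^\circ$, $f(u,x) := x$.
It need be neither onto nor a submersion, but the directions that it misses are supplied by $K(x)$.

\begin{lemma}
\label{lemma:smooth}
Assume~(\ref{equ:free}). Then $M$ is a smooth submanifold of dimension $N$, and at every $(u,x) \in M$
the image of the derivative of $f$, together with $K(x)$, spans $T$.
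\end{lemma}

\begin{proof}
For $\dot u \in U$ and $\zeta,\eta \in T$, the derivative of $F$ at $(u,x)$ satisfies
\[ \langle dF(\dot u,\zeta),\eta\rangle = \langle \nabla^2h(x)\zeta,\eta\rangle - \langle P(x)\dot u,\eta\rangle
- \sum_{i \neq j}u_i \cdot \theta(\eta_i,\zeta_j,x_{-ij}). \]
Suppose that $\eta$ is orthogonal to $dF(U \times K(x))$.
Taking $\zeta = 0$ we obtain $\eta \in K(x)$.
Taking $\dot u = 0$ and $\zeta = \eta$, and using~(\ref{equ:free}), we obtain $\langle \nabla^2h(x)\eta,\eta\rangle = 0$, so that $\eta = 0$.
Hence $dF(U \times K(x)) = T$, and in particular $0$ is a regular value of $F$.
Given $\zeta \in T$, choose $(\dot u,\xi) \in U \times K(x)$ with $dF(\dot u,\xi) = -dF(0,\zeta)$.
Then $(\dot u,\zeta + \xi)$ is tangent to $M$, which proves the second claim.
\end{proof}

Call $\Lambda(x) := (x + K(x)) \cap X^\circ$ the \emph{leaf} of $x$.
A subset of $X^\circ$ is \emph{saturated} if it contains the leaf of each of its points.

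\begin{lemma}
\label{lemma:strata}
Assume~(\ref{equ:free}). Then $K$ is constant on each leaf, so that the leaves form a partition of $X^\circ$.
Moreover, there are open sets $\emptyset = V_0 \subset V_1 \subset \cdots \subset V_m = X^\circ$ such that each
$Y_l := V_l \setminus V_{l-1}$ is a saturated $C^2$ submanifold on which $\dim K$ is constant.
\end{lemma}

\begin{proof}

\step{1}{$K$ is constant on each leaf.}

Let $x' \in \Lambda(x)$, and assume first that $x'$ differs from $x$ only in the strategy of player~$i$, by $\xi_i \in K_i(x)$.
The space $K_i$ does not depend on the strategy of player~$i$.
For $j \neq i$ and $\xi_j \in K_j(x)$, Eq.~(\ref{equ:free}) gives
\[ \theta(\xi_j,x'_{-j}) = \theta(\xi_j,x_{-j}) + \theta(\xi_i,\xi_j,x_{-ij}) = 0. \]
Thus $K(x) \subseteq K(x')$, and exchanging the roles of $x$ and $x'$ yields equality.
The general case follows by changing the strategies of the players one at a time.

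\step{2}{Let $Z' \subseteq X^\circ$ be a saturated set on which $\dim K = k$, let $x \in Z'$, and let $x' \in \Lambda(x)$.
Then a diffeomorphism between neighborhoods of $x$ and $x'$ in $X^\circ$ sends $x$ to $x'$ and identifies the parts of $Z'$ in these neighborhoods.}

The space $K(y)$ is the kernel of the positive semidefinite operator $P(y)P(y)^\top$.
Let $O \supseteq Z'$ be the open set on which the $k$ smallest eigenvalues of this operator are strictly smaller than the others,
and for $y \in O$ let $\Pi(y)$ be the orthogonal projection on the sum of the corresponding eigenspaces.
The function $\Pi$ is smooth, and for $y \in Z'$ the operator $\Pi(y)$ is the projection on $K(y)$.

Set $\xi := x' - x$ and consider the vector field $y \mapsto \Pi(y)\xi$ on $O$.
By Step~1, its integral curve through a point $y \in Z'$ is the line $t \mapsto y + t\Pi(y)\xi$, for as long as this line stays in $X^\circ$.
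Hence an integral curve that meets $Z'$ is contained in $Z'$, and the curve that starts at $x$ reaches $x'$ at time $1$.
The time-one map of the flow is the required diffeomorphism.

\step{3}{Construction of the sets $V_l$.}

Let $Z \subseteq X^\circ$ be nonempty, relatively closed, saturated, and semialgebraic.
Let $Z'$ be the subset of $Z$ on which $\dim K$ is minimal.
It is open in $Z$, saturated, and semialgebraic.
Let $Y$ be the set of points of $Z'$ near which $Z'$ is a $C^2$ submanifold of dimension $\dim Z'$.
The set $Y$ is open in $Z'$.
It is semialgebraic, because it is defined by a first-order formula, and $\dim(Z' \setminus Y) < \dim Z'$
by $C^2$ cell decomposition (van den Dries, 1998, Chapter~7).
By Step~2 it is saturated.

Consequently $Z \setminus Y$ is again relatively closed, saturated, and semialgebraic.
Start with $Z = X^\circ$, repeat this operation, and let $Y_1,Y_2,\ldots$ be the sets that are removed.
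In each round either the minimum of $\dim K$ increases, or it is unchanged and $\dim Z'$ decreases.
The process therefore exhausts $X^\circ$ in finitely many rounds, and we set $V_l := Y_1 \cup \cdots \cup Y_l$.
\end{proof}

The next lemma, a standard consequence of the tubular neighborhood theorem, lets us add the sets $Y_l$ one at a time.
A comparison in the same spirit, between a complex variety and its affine modification, appears in Kaliman and Zaidenberg (1999).

\begin{lemma}
\label{lemma:glue}
Let $f : V' \to V$ be a smooth map between manifolds that is transverse to a closed $C^2$ submanifold $Y \subseteq V$, and set $Y' := f^{-1}(Y)$.
If $f : Y' \to Y$ and $f : V' \setminus Y' \to V \setminus Y$ are homotopy equivalences, then so is $f : V' \to V$.
\end{lemma}

\begin{proof}
Choose open tubular neighborhoods $\calN$ of $Y$ and $\calN'$ of $Y'$ with $f(\calN') \subseteq \calN$,
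and identify them with the normal bundles by $C^1$ diffeomorphisms.
For $t \in (0,1]$ define $f_t : \calN' \to \calN$ by $f_t(z) := t^{-1}f(tz)$, where the scalars act on the fibers.
This homotopy extends continuously to $t = 0$, and $f_0$ is the normal derivative of $f$.
By transversality, $f_0$ is a linear isomorphism on each fiber, and it covers the homotopy equivalence $Y' \to Y$.
Since $f_t^{-1}(Y) = Y'$ for every $t \in [0,1]$, both $f : \calN' \to \calN$ and $f : \calN' \setminus Y' \to \calN \setminus Y$
are homotopy equivalences.

Thus $f$ maps the open cover $\{\calN', V' \setminus Y'\}$ to the open cover $\{\calN, V \setminus Y\}$,
by homotopy equivalences on the two sets and on their intersection.
Such a map is a weak homotopy equivalence (Hatcher, 2002, Corollary~4K.2),
and a weak homotopy equivalence between manifolds is a homotopy equivalence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:1}]
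By Lemma~\ref{lemma:smooth}, $M$ is a smooth manifold of dimension $N$.

\step{1}{For each of the sets $Y = Y_l$ of Lemma~\ref{lemma:strata}, the map $f : f^{-1}(Y) \to Y$ is a homotopy equivalence.}

For $x \in Y$ let $r(x)$ be the minimizer of the strictly convex function $h$ on $(x + K(x)) \cap X$.
At a boundary point of $X$ the derivative of $h$ in the direction of $x$ is $-\infty$, and therefore $r(x) \in \Lambda(x)$.
Hence $r(x)$ is the unique $z \in \Lambda(x)$ for which $\nabla h(z)$ is orthogonal to $K(x) = K(z)$.
By~(\ref{equ:F}), it is the unique point of $\Lambda(x)$ in the image of $f$.

Let $\Pi(x)$ be the orthogonal projection on $K(x)$, which is continuous on $Y$.
The point $r(x)$ is the unique solution $z \in X^\circ$ of
\[ \Pi(x)\nabla h(z) + (\mathrm{Id} - \Pi(x))(z - x) = 0. \]
The derivative of the left-hand side with respect to $z$ is invertible, since $\nabla^2h(z)$ is positive definite.
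By the Implicit Function Theorem, $r$ is continuous on $Y$.
As the leaves are convex, moving $x$ linearly to $r(x)$ is a deformation retraction of $Y$ onto $r(Y) = Y \cap f(M)$.

The fibers of $f : f^{-1}(Y) \to r(Y)$ are affine subspaces of $U$.
This map has the section $x \mapsto (P(x)^+\nabla h(x),x)$, where $P(x)^+$ is the Moore--Penrose inverse,
and the section is continuous because the rank of $P$ is constant on $Y$.
Moving linearly within the fibers retracts $f^{-1}(Y)$ onto the image of the section, and the claim follows.

\step{2}{$M$ is contractible.}

Since $Y_l$ is saturated, its tangent space at $x$ contains $K(x)$.
By Lemma~\ref{lemma:smooth}, $f$ is transverse to $Y_l$, which is closed in $V_l$.
By Step~1, Lemma~\ref{lemma:glue}, and induction on $l$, the map $f : f^{-1}(V_l) \to V_l$ is a homotopy equivalence for every $l$.
Hence $M$ is homotopy equivalent to the convex set $X^\circ$.

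\step{3}{$M$ is diffeomorphic to $U$.}

If $|I| = 1$, then $M$ is the graph of a smooth function on $U$. Assume that $|I| \geq 2$.
Adding a constant to $u_i$ does not change $F$.
Therefore $M$ is diffeomorphic to $M^0 \times \dR^I$, where $M^0$ is the contractible manifold that consists of the points of $M$
with $\sum_{\omega \in \Omega}u_i(\omega) = 0$ for all $i$.
If $\dim M^0 \leq 2$, then $M^0$ is itself diffeomorphic to a Euclidean space.
Otherwise $N \geq 5$, and we use the following result of Stallings (1962):
a product of two contractible smooth manifolds without boundary, of positive dimensions whose sum is at least $5$,
is diffeomorphic to a Euclidean space.

Finally, the projection of $M$ to $U$ is proper because $M$ is closed in $U \times X$.
The point $u = 0$ has a single preimage, at which the derivative of $F$ with respect to $x$ is the invertible operator $\nabla^2h$.
Hence the degree is $\pm 1$.
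\end{proof}

We turn to Theorem~\ref{theorem:2}.
Passing to an extension replaces $\nabla h$ in~(\ref{equ:F}) by another function.
We first show that a suitable choice of the value and the first two derivatives of this function at one point forces a singularity,
and then that extensions realize every such choice up to scale.

\begin{lemma}
\label{lemma:singular}
Let $I = \{1,2\}$, $x^* \in X^\circ$, and $\xi \in K(x^*)$, and suppose that $\theta(\xi_1,\xi_2) \neq 0$.
Then there are $u^* \in U$ and, for $i = 1,2$, a symmetric positive definite operator $H_i$ and a symmetric trilinear form $C_i$ on $T_i$,
with the following property.
Let $\rho(x) = (\rho_1(x_1),\rho_2(x_2))$ be a smooth function from a neighborhood of $x^*$ to $T$ that satisfies
\begin{equation}
\label{equ:jet}
\rho(x^*) = P(x^*)u^*, \ \ \ D\rho_i(x_i^*) = H_i, \ \ \ \langle D^2\rho_i(x_i^*)(\cdot,\cdot),\cdot\rangle = C_i.
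\end{equation}
Then no neighborhood of $(u^*,x^*)$ in the zero set of $G(u,x) := \rho(x) - P(x)u$ is a topological manifold of dimension $N$.
\end{lemma}

\begin{proof}
Write $P := P(x^*)$ and $K := K(x^*)$.
Since there are two players, $P(x^* + \zeta)u = Pu + B(u)\zeta$, where $B(u) : T \to T$ is given by
\[ \langle B(u)\zeta,\eta\rangle = u_1 \cdot \theta(\eta_1,\zeta_2) + u_2 \cdot \theta(\zeta_1,\eta_2). \]
Let $\calH$ be the space of symmetric block-diagonal operators $H = H_1 \oplus H_2$ on $T$.
If $D\rho(x^*) = H$, then at a point $(u,x^*)$ we have $dG(\dot u,\zeta) = (H - B(u))\zeta - P\dot u$, and so
\begin{equation}
\label{equ:coker}
(\mathrm{im}\, dG)^\perp = K \cap \ker(H - B(u))^\top.
\end{equation}

\step{1}{Making the space in~(\ref{equ:coker}) one-dimensional.}

Set $u^0_1 = u^0_2 := \theta(\xi_1,\xi_2)$ and $b := B(u^0)^\top\xi$.
Then $\langle b_i,\xi_i\rangle = \|\theta(\xi_1,\xi_2)\|^2 > 0$ for $i = 1,2$.
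Let $\Pi_i$ be the orthogonal projection of $T_i$ on the orthogonal complement of $\xi_i$, and for $\gamma > 0$ set
\[ H_i^0 := \frac{b_ib_i^\top}{\langle b_i,\xi_i\rangle} + \gamma\Pi_i. \]
The operator $H^0 := H_1^0 \oplus H_2^0$ is positive definite, and $(H^0 - B(u^0))^\top\xi = 0$.

Consider the hyperplane $E := \{\zeta \in T \colon \langle\zeta_2,\xi_2\rangle = 0\}$.
The only vectors in $E$ on which $\Pi_1 \oplus \Pi_2$ vanishes are the multiples of $(\xi_1,0)$,
and at $\zeta = (\xi_1,0)$ we have $\langle(H^0 - B(u^0))\zeta,\zeta\rangle = \langle b_1,\xi_1\rangle > 0$.
We can therefore fix $\gamma$ so large that this quadratic form is positive definite on $E$.
It follows that for all $(\eta,u,H)$ in an open neighborhood $O$ of $(\xi,u^0,H^0)$ in $T \times U \times \calH$,
the operator $H$ is positive definite, $\eta_1$ and $\eta_2$ are nonzero, and
\begin{equation}
\label{equ:E}
E \cap \ker(H - B(u))^\top = \{0\}.
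\end{equation}

\step{2}{The choice of $u^*$ and $H$.}

Let $\calW$ be the set of all $(\eta,u,H) \in O$ that satisfy
\[ \eta \in \xi + (K \cap E), \ \ \ u \in u^0 + \ker P, \ \ \ (H - B(u))^\top\eta = 0. \]
Since $\eta_1$ and $\eta_2$ are nonzero, the derivative of the last equation with respect to $H$ is onto $T$.
Thus $\calW$ is a nonempty smooth manifold, whose tangent spaces are given by the linearized conditions.
Fix a point $(\eta^*,u^*,H) \in \calW$ at which the projection $\calW \to \calH$ has maximal rank, and set $J := H - B(u^*)$.
By the Constant Rank Theorem, the fiber of this projection is, near the chosen point, a manifold with tangent space
\[ \{(\dot\eta,\dot u) \in (K \cap E) \times \ker P \colon J^\top\dot\eta = B(\dot u)^\top\eta^*\}. \]
By~(\ref{equ:E}), on this space $\dot u$ determines $\dot\eta$.
Hence a small piece of the fiber projects onto a submanifold $\Sigma \subseteq u^* + \ker P$ that contains $u^*$.
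Since $K = \dR\eta^* \oplus (K \cap E)$ and $J^\top\eta^* = 0$, the tangent space of $\Sigma$ at $u^*$ is
\[ R := \{w \in \ker P \colon B(w)^\top\eta^* \in J^\top K\}. \]
The polynomial $u \mapsto \det(H - B(u))$ vanishes on $\Sigma$ and not at $u = 0$. Therefore $\dim R < N$.

\step{3}{The choice of $C_1$ and $C_2$.}

Let $\rho$ satisfy~(\ref{equ:jet}), with $C_i$ yet to be chosen, and set $g := \langle G,\eta^*\rangle$.
At $(u^*,x^*)$ we have $dg = 0$, and the kernel of $dG$ is parametrized bijectively by
\[ (\zeta,w) \mapsto (P^+J\zeta + w,\zeta), \ \ \ \zeta \in (J^\top K)^\perp,\ w \in \ker P. \]
In these coordinates the restriction of the Hessian of $g$ to $\ker dG$ is the quadratic form
$Q(\zeta,w) = Q_0(\zeta) - 2\langle\zeta,B(w)^\top\eta^*\rangle$, where
\[ Q_0(\zeta) := \sum_{i=1}^2C_i(\zeta_i,\zeta_i,\eta_i^*) - 2\langle B(P^+J\zeta)\zeta,\eta^*\rangle. \]
Let $C_i$ be a large multiple of the symmetrization of $(y,y',y'') \mapsto \langle y,y'\rangle\langle y'',\eta_i^*\rangle$.
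Then $Q_0$ is positive definite.

We claim that the null space of $Q$ is $\{(0,w) \colon w \in R\}$.
If $(\zeta,w)$ is in the null space, then pairing it with $(0,w)$ gives $\langle\zeta,B(w)^\top\eta^*\rangle = 0$.
Pairing it with itself gives $Q_0(\zeta) = 0$, so that $\zeta = 0$.
Finally, $(0,w)$ is in the null space if and only if $B(w)^\top\eta^*$ is orthogonal to $(J^\top K)^\perp$, that is, if and only if $w \in R$.

\step{4}{The local form of the zero set.}

By~(\ref{equ:coker}) and~(\ref{equ:E}), the set $L$ on which $G$ is orthogonal to $E$ is, near $(u^*,x^*)$,
a manifold of dimension $N+1$. Its tangent space at $(u^*,x^*)$ is $\ker dG$.
Since $T = \dR\eta^* \oplus E$, the zero set of $G$ is the zero set of $g|_L$.
At each point of $\Sigma \times \{x^*\}$ the function $G$ vanishes and $dG$ is not onto, so that $g|_L$ has a critical point there.
By Step~3, the null space of the Hessian of $g|_L$ at $(u^*,x^*)$ is exactly the tangent space of $\Sigma \times \{x^*\}$.
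By the Morse--Bott Lemma there are local coordinates $(y,y',y'') \in \dR^p \times \dR^q \times \dR^{\dim R}$ on $L$ in which
\[ g = \|y\|^2 - \|y'\|^2. \]
If $p = 0$ or $q = 0$, the zero set is locally a manifold of dimension $\dim R < N$.
Otherwise it is locally the product of $\dR^{\dim R}$ and the cone over $S^{p-1} \times S^{q-1}$.
Its local homology at the origin is then, up to a shift of degrees, the reduced homology of $S^{p-1} \times S^{q-1}$.
This has total rank $3$, whereas the local homology of a manifold has total rank $1$.
\end{proof}

For a finite list $S$ of points of $\Delta(A_i)$, the mean of the logit choice from $S$ is
\[ \sigma_S(y) := \frac{\sum_{s \in S}\exp(\langle y,s\rangle)\, s}{\sum_{s \in S}\exp(\langle y,s\rangle)}, \ \ \ y \in T_i. \]
The following lemma is a variant of the theorem of Seymour and Zaslavsky (1984) on averaging sets.

\begin{lemma}
\label{lemma:moments}
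Suppose that $|A_i| \geq 2$. Let $x_i^* \in \Delta(A_i)$ be completely mixed, let $y^* \in T_i$,
and let $H_i$ and $C_i$ be a symmetric positive definite operator and a symmetric trilinear form on $T_i$.
For every sufficiently large $\lambda$ there is a finite list $S$ of points of $\Delta(A_i)$, containing all the vertices,
such that the map $y \mapsto \sigma_S(\lambda y)$ sends $y^*$ to $x_i^*$ and has there a smooth local inverse $\rho_i$ with
$D\rho_i(x_i^*) = H_i$ and $\langle D^2\rho_i(x_i^*)(\cdot,\cdot),\cdot\rangle = C_i$.
\end{lemma}

\begin{proof}

\step{1}{Reduction to a condition on moments.}

By the chain rule, we need the value and the first two derivatives of $y \mapsto \sigma_S(\lambda y)$ at $y^*$ to be
$x_i^*$, $H_i^{-1}$, and $C' := -C_i(H_i^{-1}\cdot,H_i^{-1}\cdot,H_i^{-1}\cdot)$.
Draw $s \in S$ with probability proportional to $\exp(\lambda\langle y^*,s\rangle)$.
These three quantities are the mean of $s$, its second central moment times $\lambda$, and its third central moment times $\lambda^2$.
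Let $W$ be the direct sum of the spaces of symmetric tensors of orders $1$, $2$, and $3$ over $T_i$, and define
\[ \psi(z) := (z,z^{\otimes 2},z^{\otimes 3}) \in W, \ \ \ \tau_\lambda := (0,H_i^{-1},\lambda^{-1/2}C') \in W, \]
\[ \phi(s) := \exp(\lambda\langle y^*,s\rangle)\Bigl(\psi\bigl(\sqrt{\lambda}(s - x_i^*)\bigr) - \tau_\lambda\Bigr), \ \ \ s \in \Delta(A_i). \]
The requirement is then $\sum_{s \in S}\phi(s) = 0$.

\step{2}{For large $\lambda$, every nonzero linear functional on $W$ takes both signs on the image of $\phi$.}

The point $(0,H_i^{-1},0)$ is the mean of $\psi$ under the uniform distribution on a suitable ellipsoid $D \subset T_i$ centered at the origin.
It lies in the interior of the convex hull of $\psi(D)$, since otherwise a nonconstant polynomial would be nonnegative on $D$ and have mean zero.
For large $\lambda$ the point $\tau_\lambda$ lies in this interior as well, and $x_i^* + \lambda^{-1/2}D \subseteq \Delta(A_i)$.
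The claim follows.

\step{3}{The set $\calS$ of all finite sums of values of $\phi$ is equal to $W$.}

By Step~2, no nonzero linear functional is constant on the image of $\phi$,
so the directional derivatives of $\phi$ at interior points span $W$.
Hence for some $k$ the map $(s^1,\ldots,s^k) \mapsto \sum_l\phi(s^l)$ is a submersion at some point,
and $\calS$ contains an open ball, with center $w_0$ and radius $\delta$.
Being closed under addition, $\calS$ contains the ball with center $jw_0$ and radius $j\delta$ for every integer $j \geq 1$.

Step~2 also implies that finitely many values of $\phi$ generate $W$ as a convex cone.
Rounding coefficients up to integers, we find a constant $c$ such that every point of $W$ is within distance $c$ of $\calS$.
Given $w \in W$, choose $j > c/\delta$ and $w' \in \calS$ with $\|w - jw_0 - w'\| < j\delta$.
Then $w - w' \in \calS$, and therefore $w \in \calS$.

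In particular $-\sum_{a_i \in A_i}\phi(a_i) \in \calS$, which yields the list $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:2}]
Since~(\ref{equ:free}) fails, Lemma~\ref{lemma:singular} applies at some $x^* \in X^\circ$ and provides $u^*$, $H_i$, and $C_i$.
Apply Lemma~\ref{lemma:moments} to each player~$i$, with $y^* = (P(x^*)u^*)_i$ and with the same $\lambda$.
Let $\Gamma'$ be the extension defined by the resulting lists $S_1$ and $S_2$.

Consider a completely mixed profile in $\Gamma'$, and let $x \in X^\circ$ be the profile of its means.
The payoff of player~$i$ from $s \in S_i$ is $\langle(P(x)u)_i,s\rangle$, up to a term that does not depend on $s$.
A logit equilibrium of $\Gamma'$ is therefore a continuous function of $u$ and of its own means, and $M_1(\Gamma')$ is homeomorphic to
\[ \bigl\{(u,x) \in U \times X^\circ \colon x_i = \sigma_{S_i}\bigl((P(x)u)_i\bigr),\ i = 1,2\bigr\}. \]
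After we substitute $\lambda u$ for $u$, this set is given near $(u^*,x^*)$ by $\rho(x) = P(x)u$,
where $\rho$ satisfies~(\ref{equ:jet}).
By Lemma~\ref{lemma:singular} it is not a topological manifold of dimension $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:1}]
The mean of a completely mixed strategy in an extension is completely mixed.
Hence a jointly controlled lottery in an extension of a restriction of $\Gamma$ yields one in $\Gamma$,
and (a) implies (c) by Theorem~\ref{theorem:1}.
Plainly (c) implies (b).
If (a) fails, fix the strategies $x_{-ij}$ of Definition~\ref{def:jcl} and apply Theorem~\ref{theorem:2} to the resulting two-player restriction.
This shows that (b) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:1}]
We verify~(\ref{equ:free}). Fix $x \in X^\circ$, $\xi \in K(x)$, and $i \neq j$.

(i) The probability of a terminal node $\omega$ is $\theta_\omega(x) = c_\omega\prod_{l \in I}r_{l,\omega}(x_l)$,
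where $c_\omega \geq 0$ is the contribution of chance and the linear function $r_{l,\omega}$ is the probability that the pure strategy
of player~$l$ is consistent with the path to $\omega$.
Unless $\theta_\omega$ vanishes identically, all the factors are positive at $x$, and so $r_{i,\omega}(\xi_i) = 0$.
In either case $\theta_\omega(\xi_i,\xi_j,x_{-ij}) = 0$.

(ii) We may assume that the node of player~$i$ does not follow that of player~$j$.
We have $\theta(\xi_j,x_{-j}) = r(x)\sum_{a_j}\xi_j(a_j)\theta^{a_j}(x)$, where $r(x) > 0$ is the probability of reaching the node of player~$j$
and $\theta^{a_j}(x)$ is the distribution of the outcome after the move $a_j$.
The sum vanishes, and it does not depend on $x_i$.
Hence $\theta(x'_i,\xi_j,x_{-ij}) = 0$ for every $x'_i \in \Delta(A_i)$, and~(\ref{equ:free}) follows by linearity.

(iii) We show that $\xi_i = 0$.
For candidates $a$ and $b$, let $\beta(b,a)$ be the change in the probability that $b$ wins when a vote for $a$ is added
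to the random votes of the voters other than $i$.
Then $\sum_b\beta(b,a) = 0$ for every $a$, and $\theta_b(\xi_i,x_{-i}) = \sum_a\beta(b,a)\xi_i(a)$.
For $b \neq a$ we have $\beta(b,a) < 0$.
Indeed, a vote for $a$ never helps $b$, and it hurts $b$ when all other votes go to $a$ and $b$, and $b$ is tied or leads by one vote.
If $\xi_i \neq 0$, then $\Omega_+ := \{a \colon \xi_i(a) > 0\}$ is a nonempty proper subset of the candidates.
The sum $\sum_{b \in \Omega_+}\beta(b,a)$ is positive for $a \in \Omega_+$ and negative otherwise.
Hence $\sum_{b \in \Omega_+}\theta_b(\xi_i,x_{-i}) > 0$, a contradiction.
\end{proof}

We end by showing that restrictions are needed in Corollary~\ref{corollary:1}(b).

\begin{example}
\label{example:three}
\normalfont
Let $A_1 = A_2 = A_3 = \Omega = \{-1,1\}$, and let the expected outcome be $\frac14\bigl((a_1 - a_3)a_2 + 2a_3\bigr)$.
When player~3 mixes uniformly, players~1 and~2 have a jointly controlled lottery.
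In every extension, with the notation of Example~\ref{example:matching}, the graph is given by
\[ \mu_1 = \sigma_1(v_1\mu_2), \ \ \ \mu_2 = \sigma_2\bigl(v_2(\mu_1 - \mu_3)\bigr), \ \ \ \mu_3 = \sigma_3\bigl(v_3(2 - \mu_2)\bigr), \]
for some diffeomorphisms $\sigma_i : \dR \to (-1,1)$.
The triple $(v_1,v_2,\mu_1 - \mu_3)$ determines $\mu_2$, $\mu_1$, $\mu_3$, and $v_3$ smoothly, in this order,
and it is constrained only by the open condition $|\mu_3| < 1$.
Hence the graph of every extension is a smooth manifold of dimension $N$.
\end{example}

\end{document}
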